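# On the Optimal Stability of Sum-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Dym measured the separation quality of a randomly initialized message passing neural network (MPNN) by its lower-Hölder exponent in expectation. They showed that with ReLU or smooth activations, this exponent deteriorates with depth.

We determine exactly how much can be gained by changing the activation and nothing else. For nondecreasing $\rho$, some Lipschitz activation makes the depth-$K$ network separate all graphs at distance $t$ by order $t\rho(t)$ in root mean square **if and only if**
$$\int_0^1\rho(t)^{2/(K+1)}\,\frac{dt}{t}<\infty .$$
The unavoidable cost of each summation is therefore about $\sqrt{\log(1/t)}$. A single activation, arbitrarily close to ReLU, attains every Hölder exponent above one at every depth, already at width one. Our adversarial graphs also show that AdaptMPNN obeys the depth-dependent bound known for ReLU, as Davidson and Dym conjectured.

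## 1 Introduction

MPNNs with sum aggregation can separate the same graphs as the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). However, the outputs on two separated graphs may be far closer than the graphs themselves. To quantify this, Davidson and Dym (2025) call a network $\alpha$ lower-Hölder in expectation if graphs at distance $t$ have outputs at distance at least $ct^\alpha$, on average over random weights.

At depth $K$, they proved that ReLU forces $\alpha\ge1+(K+1)/2$ and that smooth activations force $\alpha\ge2^{K+1}$. Their sort-based network attains $\alpha=1$. They also proposed AdaptMPNN, which adapts the ReLU bias to each neighborhood, and conjectured that its worst case resembles that of ReLU.

These results do not say how much of the loss comes from summation and how much from the activation. We answer this question for the same architecture and weight distribution.

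**Main results: multisets.** We construct a Lipschitz activation for which one random neuron separates any two multisets, with probability close to one, by their distance up to a logarithmic factor. The high success probability is what allows such neurons to be composed.

**Main results: MPNNs.** We characterize all achievable separation rates at every depth. The construction works at width one, and the matching impossibility result holds at every width. We also show that neither activations with derivative of bounded variation nor adaptive biases avoid the polynomial loss.

| Depth-$K$ model | Root mean square separation | Reference |
|---|---|---|
| Smooth activation | $\alpha\ge 2^{K+1}$ | Davidson and Dym |
| ReLU | $\alpha\ge 1+\frac{K+1}2$ | Davidson and Dym |
| $\sigma'$ of bounded variation, or AdaptMPNN | $\alpha\ge 1+\frac{K+1}2$ | Theorem 4.4 |
| **Best Lipschitz activation** | $t/\log^\gamma(1/t)$ **iff** $\gamma>\frac{K+1}2$ | Corollary 4.3 |
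| SortMPNN | $\alpha=1$ | Davidson and Dym |

**Notation.** Vector norms are Euclidean; other norms only change constants. The symbols $\lesssim,\gtrsim$ hide positive constants that may depend on the architecture and the domain, but not on the inputs or the sampled weights. Lebesgue measure is denoted by $|\cdot|$.

## 2 General framework

A *gauge* is a nondecreasing function $\rho:(0,\infty)\to(0,1]$. A gauge $\omega$ is *square-Dini* if $\int_0^1\omega(t)^2\,dt/t<\infty$.

**Definition 2.1.** Let $p\ge1$. A function $f$ with random parameters, defined on a bounded pseudometric space, is *$\rho$-lower Lipschitz in expectation* if all $x,x'$ at distance $t>0$ satisfy
$$\big(\mathbb E\|f(x)-f(x')\|^p\big)^{1/p}\gtrsim t\rho(t).$$

Taking $\rho(t)=\min(1,t^{\alpha-1})$ gives Davidson and Dym's notion of $\alpha$ lower-Hölder in expectation. Their default is $p=2$.

## 3 Multiset stability

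**Standing assumptions.** The feature domain $\Omega\subset\mathbb R^d$ is compact with nonempty interior, and $B>0$. Activations are locally Lipschitz. This keeps the networks uniformly upper Lipschitz (Davidson and Dym, 2025, Theorem 4.1).

A neuron is the multiset function
$$m_\sigma(S;a,b)=\sum_{x\in S}\sigma(a\cdot x-b),$$
where $a$ is uniform on the unit sphere and $b$ is independent and uniform on $[-B,B]$.

For multisets of equal size, set
$$d_\infty(S,S')=\min\Big\{1,\ \min_\tau\max_i\|x_i-x'_{\tau(i)}\|\Big\},$$
where $\tau$ ranges over bijections. For unequal sizes, set $d_\infty=1$. On multisets of at most $n$ points of $\Omega$, this is equivalent to the augmented Wasserstein metric.

We say that $\sigma$ is *$\delta$-close* to $\sigma_0$ if $\sigma-\sigma_0$ is $\delta$-Lipschitz and bounded by $\delta$.

**Theorem 3.1.** *Let $\omega$ be square-Dini, let $\sigma_0$ be Lipschitz, and let $\delta>0$. There is an activation $\sigma$, $\delta$-close to $\sigma_0$, with the following property. For all $n,d,\Omega,B$ and $\theta>0$, there is $c>0$ such that*
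$$\mathbb P\big(|m_\sigma(S)-m_\sigma(S')|\ge c\,t\,\omega(t)\big)\ge1-\theta$$
*for all multisets $S,S'$ of at most $n$ points of $\Omega$ with $t=d_\infty(S,S')>0$.*

**Proof idea.** At each scale $2^{-j}$ we add random tent functions with slopes of order $\omega(2^{-j})$. The resulting series separates multisets at the required rate. Its derivative is locally square integrable but may be unbounded. Changing the series on a small set makes it Lipschitz, and a random bias rarely notices the change. The proof is in Appendix A.

## 4 MPNN stability

### 4.1 MPNNs and the Tree Mover's Distance

We consider undirected graphs with at most $n$ nodes and features $x_v^{(0)}=x_v\in\Omega$. The *$\sigma$-MPNN* of depth $K\ge0$ and width $W\ge1$ computes, for $k=1,\dots,K$ and $l=1,\dots,W$,
$$
\begin{aligned}
\text{AGGREGATE:}&\quad c^{(k)}_{v,l}=m_\sigma\big(\{\!\{x_{v'}^{(k-1)}:v'\in\mathcal N_v\}\!\};a_l^{(k)},b_l^{(k)}\big),\\
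\text{COMBINE:}&\quad x_v^{(k)}=M^{(k)}\big(x_v^{(k-1)},c_v^{(k)}\big)\in\mathbb R^W,\\
\text{READOUT:}&\quad f(G)_l=m_\sigma\big(\{\!\{x_v^{(K)}:v\in V\}\!\};a_l^{(K+1)},b_l^{(K+1)}\big).
\end{aligned}
$$
The rows of the matrices $M^{(k)}$ are uniform on the unit sphere, and all parameters are independent.

AdaptMPNN replaces $m_\sigma$ by
$$\Big(\#S,\ \mu_-,\ \mu_+,\ \tfrac1{\#S}\,m_{\mathrm{ReLU}}\big(S;a,(1-\tau)\mu_-+\tau\mu_+\big)\Big).$$
Here $\mu_-$ and $\mu_+$ are the minimum and maximum of $a\cdot x$ on $S$, and $\tau$ is uniform on $[0,1]$.

Graphs are compared by the Tree Mover's Distance (Chuang and Jegelka, 2022). Set $TD_0(v,v')=\|x_v-x_{v'}\|$. The distance $TD_k(v,v')$ between depth-$k$ computation trees is $\|x_v-x_{v'}\|$ plus the least total $TD_{k-1}$-cost of matching the two neighborhoods. Neighborhoods are padded with one-node trees carrying a fixed feature $z\notin\Omega$.

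The graph distance $TMD^{(K)}$ is the least total $TD_K$-cost of matching the padded node sets. It vanishes exactly when the multisets of depth-$K$ computation trees agree.

### 4.2 MPNN stability analysis

**Theorem 4.1.** *Let $\omega$ be square-Dini, let $\sigma_0$ be Lipschitz, and let $\delta>0$. There is an activation $\sigma$, $\delta$-close to $\sigma_0$, with the following property. For all $n,d,\Omega,z,B,K,W$ and $\theta>0$, there is $c>0$ such that*
$$\mathbb P\big(\|f(G)-f(\hat G)\|\ge c\,t\,\omega(t)^{K+1}\big)\ge1-\theta$$
*whenever $t=TMD^{(K)}(G,\hat G)>0$.*

The proof, in Appendix B, applies Theorem 3.1 to all relevant node pairs in each layer. Our main lower bound shows that no activation or width does better.

**Theorem 4.2.** *Let $1\le p\le2$ and $n\ge4^{K+1}$. If a $\sigma$-MPNN of depth $K$ and any width is $\rho$-lower Lipschitz in expectation, then*
$$\int_0^1\rho(t)^{2/(K+1)}\,\frac{dt}t<\infty.\tag{1}$$

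**Proof idea: parity trees.** Second differences of a Lipschitz function, divided by their step, are square integrable over locations and scales. We build graphs whose difference passes through $K+1$ such operations.

Each layer also changes the scale seen by the next. Controlling this change requires moments slightly above the second, which square integrability does not provide. We therefore encode each bit as the parity of two bits stored at different locations. A large signal then requires large responses at both locations, and this yields the additional moments. The proof is in Appendix C.

**Corollary 4.3.** *Let $1\le p\le2$, $n\ge4^{K+1}$ and $W\ge1$. A gauge $\rho$ is achieved by some activation if and only if (1) holds. In particular, the rate $t/\log^\gamma(e+1/t)$ is achievable if and only if $\gamma>(K+1)/2$.*

*Proof.* Combine Theorem 4.2 with Theorem 4.1 for $\omega=\rho^{1/(K+1)}$. ∎

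Taking $\sigma_0=\mathrm{ReLU}$ and $\omega(t)=1/\log(e+1/t)$ in Theorem 4.1 gives one activation that is $\alpha$ lower-Hölder in expectation for all $\alpha>1$, all $p$ and all depths. The next result shows that such an activation must oscillate infinitely often.

**Theorem 4.4.** *Let $p\ge1$, $K\ge1$ and $n\ge2\cdot12^{K+1}$. Consider either a $\sigma$-MPNN with $\sigma'$ of locally bounded variation, or AdaptMPNN, at depth $K$ and any width. If the network is $\alpha$ lower-Hölder in expectation, then $\alpha\ge1+(K+1)/p$.*

Finally, the dependence on depth in (1) can be removed by changing how the network is sampled.

**Proposition 4.5.** *Let $p=2$ and let $\rho$ be square-Dini. For every $K$, there is a joint distribution on $2$-Lipschitz activations $\sigma_1,\dots,\sigma_{K+1}$ such that the width-one network using $\sigma_k$ in layer $k$ is $\rho$-lower Lipschitz in expectation.*

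The construction draws one random scale and shares it among all layers.

## 5 Related work

**Stability of invariant networks.** The closest work is Davidson and Dym (2025). Our parity trees combine their recursive $\epsilon$-trees with the two-location example in their Appendix F.2. The induction in Appendix B follows their analysis of SortMPNN. They also used padding to defeat a single adaptive ReLU layer.

Amir et al. (2023) showed that a fixed sum embedding with a point of differentiability is never bi-Lipschitz; see also Cahill et al. (2024). Sorting gives bi-Lipschitz embeddings of multisets (Balan et al., 2022) and graphs (Sverdlov et al., 2025). Sarangi et al. (2025) used hat activations to obtain Hölder separation in expectation for monotone set functions.

**Analytic tools.** Square-function estimates for affine approximation are classical (Dorronsoro, 1985), and Lemma C.2 is a two-scale version. Integral conditions of Dini type also govern Hilbert embeddings of trees (Tessera, 2011). Our activation uses multiscale grids, as in the transport embeddings of Charikar (2002) and Indyk and Thaper (2003), together with Lipschitz truncation in the style of Acerbi and Fusco (1984).

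## 6 Summary and limitations

For $1\le p\le2$, condition (1) describes exactly which separation rates a change of activation can provide. The growth of the Hölder exponent with depth can be eliminated, while a logarithmic loss in every layer remains.

Our activation is an infinite series obtained by a probabilistic argument, and we make no claims about training with it. Constants are not optimized in $n$, $K$ or $W$. Theorem 4.2 uses a linear COMBINE step, and the exact criterion for $p>2$ remains open. For AdaptMPNN we prove only a lower bound on the exponent.

## A Multiset proofs

### A.1 Preliminaries

Let $a$ be uniform on the unit sphere of $\mathbb R^m$ and let $\zeta\ne0$. For $m\ge2$, the variable $a\cdot\zeta/\|\zeta\|$ has density proportional to $(1-x^2)^{(m-3)/2}$, which belongs to $L^s$ for $1\le s\le3/2$. For every $m\ge1$,
$$\mathbb E|a\cdot\zeta|^{-s}\lesssim\|\zeta\|^{-s}\qquad(0<s<1).\tag{2}$$
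In particular, $|a\cdot\zeta|\ge\lambda\|\zeta\|$ with probability tending to one as $\lambda\to0$, uniformly in $\zeta$.

Every square-Dini gauge is dominated by a square-Dini gauge satisfying, on $(0,1]$,
$$\omega(t)\gtrsim t,\qquad \omega(ct^r)\gtrsim\omega(t)\quad\text{for each fixed }c\in(0,1],\ r\ge1.\tag{3}$$
To see this, replace $\omega$ by $1$ on $(1,\infty)$, and on $(2^{-j-1},2^{-j}]$ by
$$w_j=\frac1{j+1}\sum_{i=0}^j\omega(2^{-i}).$$
This sequence is nonincreasing, dominates $\omega(2^{-j})$, and is square summable by Hardy's inequality. Since $(j+1)w_j$ is nondecreasing, (3) follows. We assume (3) from now on and write $\omega_j=\omega(2^{-j})$.

For multisets $S,S'$ of real numbers, put
$$F_g(b)=\sum_{x\in S}g(x-b)-\sum_{x\in S'}g(x-b).$$
Let $\Lambda_{j,i}(x)=\max(0,1-|2^jx-i|)$. Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$, and define
$$Z_j=2^{-j}\sum_{i\in\mathbb Z}\xi_{j,i}\Lambda_{j,i}.$$
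Then $|Z_j|\le2^{-j}$, and $Z_j$ is $2$-Lipschitz.

**Lemma A.1.** *Suppose $S,S'$ have at most $N$ points each and $d_\infty(S,S')\ge2^{1-j}$. For all $b,y\in\mathbb R$ and $\tau>0$,*
$$\mathbb P\big(|F_{Z_j}(b)-y|\le\tau2^{-j}\big)\le4N\tau.$$

*Proof.* By translation, assume $b=0$. Let $C(s)$ be the number of points of $S$ that are at most $s$, minus the corresponding number for $S'$.

There is an open interval of length $2^{1-j}$ on which $C\ge1$ throughout or $C\le-1$ throughout. For unequal sizes, take one to the right of all points. For equal sizes, take one between corresponding sorted points at distance at least $2^{1-j}$.

This interval contains a cell $(i_02^{-j},(i_0+1)2^{-j})$. The sum $\sum_{i\le i_0}\Lambda_{j,i}(x)$ is the fraction of the cell lying to the right of $x$. Thus $\sum_{i\le i_0}F_{\Lambda_{j,i}}(0)$ is the mean of $C$ on the cell, and has absolute value at least one.

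At most $4N$ terms are nonzero, so $|F_{\Lambda_{j,i}}(0)|\ge1/(4N)$ for some $i$. Condition on all coefficients except $\xi_{j,i}$ to conclude. ∎

### A.2 A random series

Call a continuous function $g$ *rough* if for each $N\in\mathbb N$ there is $c>0$ such that
$$\big|\{b\in[-N,N]:|F_g(b)|<c\,t\,\omega(t)\}\big|\le1/N$$
for all multisets $S,S'$ of at most $N$ points of $[-N,N]$ with $t=d_\infty(S,S')>0$.

**Lemma A.2.** *For every Lipschitz $h$ and every $j_0\ge0$, the function $g=h+\sum_{j\ge j_0}\omega_jZ_j$ is almost surely rough.*

*Proof.* Fix $N$ and $j\ge j_0$, and set $\tau_j=\omega_j2^{-j}/(16N^3)$. Fix a pair with $d_\infty\ge2^{1-j}$, and condition on all levels other than $j$. By Lemma A.1, the quantity
$$A=\big|\{b\in[-N,N]:|F_g(b)|\le\tau_j\}\big|$$
has expectation at most $1/(2N)$.

It depends on $O(2^j)$ coefficients, and changing one changes $A$ by at most $4N2^{-j}$. McDiarmid's bounded differences inequality gives $\mathbb P(A>1/N)\le e^{-c2^j}$.

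There are $2^{O(j)}$ pairs with points in the grid $2^{-5j}\mathbb Z\cap[-N,N]$. By Borel–Cantelli, there is almost surely a $J$ such that $A\le1/N$ for every $j\ge J$ and every such grid pair with $d_\infty\ge2^{1-j}$.

Now take any pair at distance $t>0$. Let $j\ge J$ be minimal with $2^{2-j}\le t$, and round the points to the grid. The rounded pair has distance at least $2^{1-j}$.

The bounds on $Z_j$ give $|g(x)-g(y)|\lesssim|x-y|^{1/2}$ for $|x-y|\le1$. Rounding therefore changes $F_g$ by $O(2^{-5j/2})$. Since $\tau_j\gtrsim4^{-j}$, this is at most $\tau_j/2$ if $J$ was chosen large enough.

Hence $|F_g|\ge\tau_j/2$ on $[-N,N]$ outside a set of measure $1/N$. Finally, $2^{-j}\gtrsim t$ and (3) give $\tau_j\gtrsim t\omega(t)$. ∎

### A.3 Making the series Lipschitz

**Lemma A.3.** *For every Lipschitz $h$, some rough function is $1$-close to $h$.*

*Proof.* Choose $1\le j_1<j_2<\cdots$ with $\sum_{j\ge j_\ell}\omega_j^2\le64^{-\ell}$. Put
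$$Y_\ell=\sum_{j_\ell\le j<j_{\ell+1}}\omega_jZ_j,\qquad T_\ell(x)=\inf_y\big(Y_\ell(y)+2^{-\ell}|x-y|\big).$$
Both functions are bounded by $8^{-\ell}$, and $T_\ell$ is $2^{-\ell}$-Lipschitz. Thus $g=h+\sum_{\ell\ge1}T_\ell$ is $1$-close to $h$. The coefficients are independent and centered, so $\mathbb E\,Y_\ell'(x)^2\le64^{-\ell}$ for almost every $x$.

Let $E_\ell=\{T_\ell\ne Y_\ell\}$. If $x\in E_\ell$, some $y$ satisfies $Y_\ell(x)-Y_\ell(y)>2^{-\ell}|x-y|$. Then $|x-y|\le1$, and the mean of $|Y_\ell'|$ between $x$ and $y$ exceeds $2^{-\ell}$. The Hardy–Littlewood maximal inequality gives
$$|E_\ell\cap[-N,N]|\lesssim2^\ell\int_{-N-1}^{N+1}|Y_\ell'|.$$
The right side has expectation $O(4^{-\ell})$. Almost surely, these measures are therefore summable in $\ell$ for every $N$.

Conditioning on the levels below $j_L$ and applying Lemma A.2 shows that, almost surely, every function
$$g_L=h+\sum_{\ell<L}T_\ell+\sum_{\ell\ge L}Y_\ell$$
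is rough. Fix an outcome with both properties.

Given $N$, choose $L$ so that $g=g_L$ on $[-2N,2N]$ outside a set of measure $1/(4N^2)$. For each admissible pair, $F_g=F_{g_L}$ on $[-N,N]$ outside a set of measure $1/(2N)$. Roughness of $g_L$ with parameter $2N$ now gives roughness of $g$ with parameter $N$. ∎

*Proof of Theorem 3.1.* Apply Lemma A.3 to $h=\sigma_0/\delta$ and set $\sigma=\delta g$. This activation is rough and $\delta$-close to $\sigma_0$.

By (2) and a union bound, there is $\lambda\in(0,1]$ such that, with probability at least $1-\theta/2$,
$$|a\cdot(x-x')|\ge\lambda\|x-x'\|\qquad\text{for all }x\in S,\ x'\in S'.$$
On this event $d_\infty(a\cdot S,a\cdot S')\ge\lambda t$. Apply roughness with $N$ larger than $n$, $B$, $1/(B\theta)$ and $\max_\Omega\|x\|$, and then use (3). ∎

## B MPNN constructions

Fix $G,\hat G$ with $t=\min\{1,TMD^{(K)}(G,\hat G)\}>0$. Truncating at one only affects constants, because the metric is bounded.

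Put $t_k=t(2n)^{k-K-1}$, and let $P_k$ be the set of node pairs in $G\sqcup\hat G$ with $TD_k\ge t_k$. Call layer $k$ *$s$-separating* if $\|x_v^{(k)}-x_{v'}^{(k)}\|\ge s$ for all $(v,v')\in P_k$. Layer $0$ is $t_0$-separating.

**Lemma B.1.** *Let $s\le1$. If layer $k-1$ is $s$-separating and $(v,v')\in P_k$, then either $\|x_v^{(k-1)}-x_{v'}^{(k-1)}\|\ge s$, or the multisets aggregated at $v,v'$ satisfy $d_\infty\ge s$. If layer $K$ is $s$-separating, the two readout multisets satisfy $d_\infty\ge s$.*

*Proof.* If $\|x_v-x_{v'}\|\ge t_k/2$, then $(v,v')\in P_{k-1}$. Otherwise, matching the neighborhoods costs at least $t_k/2=nt_{k-1}$. Then either the degrees differ, or every bijection of the neighborhoods contains a pair in $P_{k-1}$. The readout is handled in the same way, using $t\ge nt_K$. ∎

*Proof of Theorem 4.1.* Take the activation of Theorem 3.1 for a gauge satisfying (3). All intermediate features lie in a fixed ball, so that theorem applies in every layer.

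Condition on the first $k-1$ layers, and suppose that layer $k-1$ is $s$-separating with $s=c_{k-1}t\omega(t)^{k-1}\le1$. Fix a pair in $P_k$ and a small $\theta'>0$.

By Lemma B.1 and Theorem 3.1, the two COMBINE inputs are at distance $\gtrsim s\omega(s)$, except with probability $\theta'$. By (2), the first row of $M^{(k)}$ retains a constant fraction of this distance, except with probability $\theta'$. By (3), $s\omega(s)\gtrsim t\omega(t)^k$.

A union bound over at most $4n^2$ pairs shows that layer $k$ is $c_kt\omega(t)^k$-separating, except with probability $8n^2\theta'$. The readout contributes one more factor of $\omega(t)$. Take $\theta'=\theta/(8n^2(K+1))$. ∎

*Proof of Proposition 4.5.* Draw $j\ge0$ with probability proportional to $\rho(2^{-j})^2$, and set $\sigma_k=Z_{j+kL}$ for a large constant integer $L$.

Let $\theta'=1/(24n^2(K+1))$. By (2), choose $\lambda\in(0,1]$ so that a random projection retains a $\lambda$ fraction of the lengths of any $n^2$ given vectors, except with probability $\theta'$.

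Condition on the value of $j$ with $2^{-j-1}<t\le2^{-j}$, which has probability $\gtrsim\rho(t)^2$. Set $s_k=2^{1-j-(k+1)L}/\lambda$. For large $L$, independently of $t$, we have $s_0\le t_0$.

Suppose layer $k-1$ is $s_{k-1}$-separating. By Lemmas B.1 and A.1, each pair in $P_k$ has layer-$k$ distance at least $\lambda\theta'2^{-j-kL}/(4n)$, except with probability $3\theta'$. For large $L$ this distance exceeds $s_k$. The same argument applies to the readout.

The outputs therefore differ by $\gtrsim t$ with conditional probability at least $1/2$. Their mean squared difference is $\gtrsim t^2\rho(t)^2$. ∎

## C MPNN lower bounds

### C.1 Parity trees

Choose a point $x_0$, a unit vector $e$ and $\eta>0$ with $x_0+[0,3\eta]e\subset\Omega$. Let $u\in[\eta,2\eta]$ and $0<\epsilon\le\min\{\eta/3,\operatorname{dist}(z,\Omega)\}$.

Each node has a *type* $(\chi,i,j)\in\{0,1\}^3$, consisting of a color $\chi$ and two bits. Define
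$$\Pi(\chi,0)=\{(\chi,0,0),(\chi,1,1)\},\qquad \Pi(\chi,1)=\{(\chi,0,1),(\chi,1,0)\}.$$

- A node of type $(\chi,i,j)$ and height $0$ has feature $x_0+(\chi u+(i+j)\epsilon)e$.
- A node of type $(\chi,i,j)$ and height $k\ge1$ has feature $x_0+\chi ue$. It has four children of height $k-1$, with types $\Pi(0,i)\cup\Pi(1,j)$.

Let $G$ consist of two trees of height $K$ with root types $\Pi(0,0)$. Define $\hat G$ in the same way using $\Pi(0,1)$. Each graph has fewer than $4^{K+1}$ nodes.

The *word* of a node lists the colors on the path from its root to it, omitting the root. A word of length $K-k$ is said to have height $k$. By induction from the roots, each word occurs with all four bit pairs in $G\sqcup\hat G$. Write $\nabla_hF(x)=F(x+h)-F(x)$.

**Lemma C.1.** *We have $TMD^{(K)}(G,\hat G)\ge\epsilon$. For each word $\pi$ of height $k$, there are vectors $y_\pi,D_{\pi0},D_{\pi1}$ such that every node with word $\pi$ and bits $i,j$ satisfies*
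$$x_v^{(k)}=y_\pi+iD_{\pi0}+jD_{\pi1}.\tag{4}$$
*At height $0$, $D_{\pi0}=D_{\pi1}=\epsilon e$. Using the neurons of layer $k+1$, define*
$$\Delta_{\pi,l}=\nabla_{a_l\cdot D_{\pi0}}\nabla_{a_l\cdot D_{\pi1}}\sigma(a_l\cdot y_\pi-b_l).\tag{5}$$
*Then $D_\pi=-M^{(k+1)}(0,\Delta_\pi)$ for $k<K$, and $f(G)-f(\hat G)=\Delta_\varnothing$.*

*Proof.* Only the height-zero features depend on bits. If the bits are forgotten, nodes with the same word are related by a tree isomorphism. This has three consequences.

1. At depths below a node's height, its computation tree depends only on its word.
2. At depth equal to its height, the tree depends only on its word and bits. Indeed, the only height-zero nodes it reaches are its descendants.
3. The non-root nodes of $G$ and $\hat G$ have the same multiset of depth-$K$ trees. Such a node reaches no height-zero node outside its own branch below the root, and both graphs contain each of the eight branch types once.

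We prove (4) by induction, the case $k=0$ being immediate. By the first observation, the previous features of a node and of its parent do not depend on its bits. Its two children of color $\chi$ contribute to neuron $l$ either
$$\sigma(X)+\sigma(X+h+h')\qquad\text{or}\qquad\sigma(X+h)+\sigma(X+h'),$$
according as their parity is $0$ or $1$. Here $X=a_l\cdot y_{\pi\chi}-b_l$, $h=a_l\cdot D_{\pi\chi0}$ and $h'=a_l\cdot D_{\pi\chi1}$.

The difference between these contributions is $\Delta_{\pi\chi,l}$. Linearity of COMBINE gives (4) and the recursion. The same calculation, with the third observation, gives the readout formula.

For the distance bound, $\Pi(\chi,0)$ and $\Pi(\chi,1)$ give different multisets of features at height zero. Inductively, nodes of height $k\ge1$ with the same word and different bits have different depth-$k$ trees: cancel the parent's tree, and split the children by color, which their features reveal.

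By the third observation, $TMD^{(K)}(G,\hat G)>0$. This distance is a sum of distances among the features and $z$, each of which is zero or at least $\epsilon$. ∎

### C.2 A bound on mixed differences

Define
$$Q_{H,H'}(x)=\sup_{|h|\le H,\ |h'|\le H'}|\nabla_h\nabla_{h'}\sigma(x)|.$$

**Lemma C.2.** *Let $\sigma\neq0$ be Lipschitz with compact support, and let $0<\kappa\le1/2$. There is a positive function $\beta$ such that*
$$\int_0^\infty\beta(H)^2\,\frac{dH}H<\infty,\qquad \beta(UH)\le\max(U,1/U)^\kappa\beta(H)\quad(U,H>0),\tag{6}$$
*and $\|Q_{H,H'}\|_2\lesssim\sqrt{HH'}\,\beta(H)$ whenever $0<H\le H'$.*

*Proof.* For $j\in\mathbb Z$, let $\sigma_j$ be the part of $\sigma$ with frequencies $2^j\le|\xi|<2^{j+1}$, and put $\nu_j=\|\sigma_j'\|_2$. By Plancherel, $\sum_j\nu_j^2<\infty$. Since $\hat\sigma\in L^1$, the series $\sum_j\sigma_j$ converges uniformly to $\sigma$. Set
$$\beta(H)=\sum_j\nu_j\min\big(2^jH,(2^jH)^{-1}\big)^\kappa.$$
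The second part of (6) holds termwise. By Cauchy–Schwarz,
$$\beta(H)^2\lesssim\sum_j\nu_j^2\min\big(2^jH,(2^jH)^{-1}\big)^\kappa,$$
and integration gives the first part.

Write $F^*(x)=\sup_{|s|\le2H'}|F(x+s)|$. We have
$$F^*(x)^2\le F(x)^2+2\int_{x-2H'}^{x+2H'}|FF'|.$$
With $\lambda=2^j$, this gives $\|F^*\|_2\lesssim(1+\lambda H')^{1/2}\|F\|_2$ for $F=\sigma_j,\sigma_j',\sigma_j''$. Also,
$$|\nabla_h\nabla_{h'}\sigma_j|\le\min\big\{HH'(\sigma_j'')^*,\ 2H(\sigma_j')^*,\ 4\sigma_j^*\big\}.$$
The contribution of $\sigma_j$ to $\|Q_{H,H'}\|_2$ is therefore at most a constant times
$$\nu_j(1+\lambda H')^{1/2}\min\{\lambda HH',H,1/\lambda\}\lesssim\nu_j\sqrt{HH'}\,\min\big(\lambda H,(\lambda H)^{-1}\big)^{1/2}.$$
For the last inequality, use the three entries of the minimum in the cases $\lambda H'\le1$, $\lambda H\le1\le\lambda H'$ and $\lambda H\ge1$, respectively. Summing over $j$ completes the proof. ∎

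### C.3 Proof of Theorem 4.2

All arguments of $\sigma$ lie in a fixed bounded interval. We may modify $\sigma$ outside it so that Lemma C.2 applies. Take $\kappa>0$ small, to be fixed below, and define the deterministic scales
$$\epsilon_0=\epsilon,\qquad\epsilon_{k+1}=\epsilon_k\beta(\epsilon_k).$$
Choose $u$ uniformly in $[\eta,2\eta]$, independently of the weights. We will show that, uniformly in $\epsilon$,
$$\mathbb E\|f(G)-f(\hat G)\|^2\lesssim\epsilon_{K+1}^2.\tag{7}$$

**Step 1: normalization.** Let $\mathcal F_0$ be trivial. For $k\ge1$, let $\mathcal F_k$ be generated by $u$ and all weights through the AGGREGATE step of layer $k$. It does not include $M^{(k)}$.

For a word $\pi$ of height $k$, put $H_{\pi\chi}=\epsilon$ if $k=0$, and $H_{\pi\chi}=\sqrt W\|\Delta_{\pi\chi}\|$ otherwise. These quantities are $\mathcal F_k$-measurable and bound $\|D_{\pi\chi}\|$. Define
$$Q_\pi=Q_{H_{\pi0},H_{\pi1}},\qquad R_\pi=\sqrt{(1+H_{\pi0}/\epsilon_k)(1+H_{\pi1}/\epsilon_k)}.$$
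For $0<U\le U'$ we have
$$\sqrt{UU'}\max(U,1/U)^\kappa\le\big((1+U)(1+U')\big)^{(1+\kappa)/2}.$$
Hence (5) and Lemma C.2 give
$$|\Delta_{\pi,l}|\le Q_\pi(a_l\cdot y_\pi-b_l),\qquad \|Q_\pi\|_2\lesssim\epsilon_{k+1}R_\pi^{1+\kappa}.\tag{8}$$
If either $H_{\pi\chi}$ is zero, then $Q_\pi=0$ and (8) still holds.

**Step 2: the two locations are spread out.** Fix $\pi$ of height $k\ge1$, and condition on $\mathcal F_{k-1}$. For a neuron $l$ of layer $k$, write $X_{\chi,l}=a_l\cdot y_{\pi\chi}-b_l$.

We claim that $X_{1,l}-X_{0,l}$ has a density $\phi$ with
$$\|\phi\|_s\lesssim \Gamma^{-(1-1/s)}\qquad(1\le s\le3/2),\tag{9}$$
where $\Gamma$ is $\mathcal F_{k-1}$-measurable, $\Gamma\lesssim1$ and $\mathbb E\,\Gamma^{-1/2}\lesssim1$.

For $k=1$, the difference is $u\,a_l\cdot e$. Given $a_l$, it is uniform on an interval of length $\eta|a_l\cdot e|$. Minkowski's inequality and (2) give (9) with $\Gamma=1$.

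For $k\ge2$, write $y_{\pi1}-y_{\pi0}=M^{(k-1)}\zeta$, where $\zeta$ is the difference of the COMBINE inputs, and take $\Gamma=\|\zeta\|$. Some coordinate of $a_l$ has absolute value at least $W^{-1/2}$. Condition on $a_l$ and on all rows of $M^{(k-1)}$ except the corresponding one. That row has dimension at least two, so the density in Section A.1 and Minkowski's inequality give (9).

The two nodes defining $\zeta$ have initial features at distance $u\ge\eta$, and each COMBINE input contains the preceding feature. Repeated use of (2) gives $\mathbb E\,\Gamma^{-1/2}\lesssim1$.

**Step 3: moments above two.** Let $2<r\le8/3$, and keep conditioning on $\mathcal F_{k-1}$. The functions $q_\chi=Q_{\pi\chi}/\epsilon_k$ are then fixed. By (8),
$$\|q_\chi\|_2\lesssim R_{\pi\chi}^{1+\kappa},\qquad R_\pi^r\lesssim\prod_{\chi=0}^1\Big(1+\sum_lq_\chi(X_{\chi,l})^{r/2}\Big).$$
Expand the product. Averaging one factor $q_\chi(X_{\chi,l})^{r/2}$ over $b_l$ gives $\lesssim\|q_\chi\|_2^{r/2}$, because $r/2\le2$. This handles the single factors and, by independence of the biases, the products involving different neurons.

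For a product involving the same neuron, set $1/s=2-r/2$. Averaging over $b_l$ and applying Young's convolution inequality gives
$$
\begin{aligned}
\mathbb E\big[q_0(X_{0,l})^{r/2}q_1(X_{1,l})^{r/2}\mid\mathcal F_{k-1}\big]
&\le\frac1{2B}\iint q_0(x)^{r/2}q_1(x+y)^{r/2}\phi(y)\,dx\,dy\\
&\lesssim\|q_0\|_2^{r/2}\|q_1\|_2^{r/2}\|\phi\|_s.
\end{aligned}
$$
Using (9), $R_{\pi\chi}\ge1$ and $\Gamma\lesssim1$, we obtain
$$\mathbb E[R_\pi^r\mid\mathcal F_{k-1}]\lesssim(R_{\pi0}R_{\pi1})^{(1+\kappa)r/2}\,\Gamma^{-(r-2)/2}.$$
Now take expectations. Hölder's inequality with exponents $1/(3-r)$ and $1/(r-2)$, followed by Cauchy–Schwarz, yields
$$\mathbb ER_\pi^r\lesssim\Big(\max_\chi\mathbb ER_{\pi\chi}^{r'}\Big)^{3-r},\qquad r'=\frac{(1+\kappa)r}{3-r}.\tag{10}$$

Set $r_K=2+2\kappa$ and $r_{k-1}=r_k'$. These finitely many numbers exceed $2$ and tend to $2$ as $\kappa\to0$. Fix $\kappa$ so that all are at most $8/3$.

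At height zero, $R_\pi=2$. Thus (10) gives $\mathbb ER_\varnothing^{2+2\kappa}\lesssim1$. Averaging (8) over the readout biases proves (7).

**Step 4: summing over scales.** The assumed stability bound holds for every $u$. Since $p\le2$ and $TMD^{(K)}\ge\epsilon$, (7) implies
$$\rho(\epsilon)\lesssim\frac{\epsilon_{K+1}}\epsilon=\prod_{k=0}^K\beta(\epsilon_k).$$
By the arithmetic–geometric mean inequality,
$$\rho(\epsilon)^{2/(K+1)}\lesssim\sum_{k=0}^K\beta(\epsilon_k)^2.$$
By (6), the map $\log\epsilon_k\mapsto\log\epsilon_{k+1}$ has all difference quotients in $[1/2,3/2]$. Changing variables gives
$$\int\beta(\epsilon_k)^2\,\frac{d\epsilon}\epsilon\le2^k\int_0^\infty\beta(H)^2\,\frac{dH}H<\infty.$$
This proves (1). ∎

### C.4 Proof of Theorem 4.4

Fix $u=\eta$. For both architectures we exhibit graphs at distance at least $\epsilon$ such that, for every $0<s<1$,
$$\mathbb E\|f(G)-f(\hat G)\|^p\lesssim\epsilon^{p+s(K+1)}.\tag{11}$$
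Letting $\epsilon\to0$ and then $s\to1$ proves the theorem.

**Derivative of bounded variation.** On the relevant bounded interval,
$$|\nabla_h\nabla_{h'}\sigma|\lesssim\min(|h|,|h'|),\qquad\int|\nabla_h\nabla_{h'}\sigma|\lesssim|hh'|.$$
Let $A_k$ be the largest $\|D_{\pi\chi}\|$ over words $\pi$ of height $k$, and let $A_{K+1}=\|\Delta_\varnothing\|$. The first bound gives $A_k\lesssim\epsilon$. Conditionally on the first $k$ layers, the two bounds give
$$\mathbb EA_{k+1}^p\lesssim A_k^{p+1}\lesssim\epsilon A_k^p.$$
Iterating from $A_0=\epsilon$ proves (11).

**AdaptMPNN.** Pad the construction recursively. Give every node of positive height one extra child of each of the eight types, and one pendant neighbor with feature $x_0$. Add to both graphs one tree of each of the four root types. Each graph now has at most $2\cdot12^{K+1}$ nodes.

The added neighbors do not depend on the node's bits. Moreover, in layer $k$, the size and the set of values of the multiset aggregated at a height-$k$ node do not depend on its bits. Its minimum, maximum and adaptive bias are therefore independent of those bits. The same holds for the two readout multisets.

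The proof of Lemma C.1 now applies to the padded graphs. Only the ReLU coordinates differ, and they satisfy (5) with the adaptive bias, up to division by the multiset size. In particular, all $\|D_\pi\|$ and the output difference are $\lesssim\epsilon$.

A mixed difference of ReLU with steps of size $O(\epsilon)$ vanishes unless its base point is within $C\epsilon$ of zero. Call layer $k$ *active* if this happens in (5) for some neuron and some word of height $k-1$. This event is $\mathcal F_k$-measurable. If any of the $K+1$ layers is inactive, all later differences vanish and the outputs agree.

Each adaptive bias is uniform on $[\mu_-,\mu_+]$. It falls within $C\epsilon$ of a given point with probability at most
$$\min\Big\{1,\frac{2C\epsilon}{\mu_+-\mu_-}\Big\}\lesssim\epsilon^s(\mu_+-\mu_-)^{-s}.$$

In layer $1$ both colors are present, so $\mu_+-\mu_-\ge\eta|a\cdot e|$.

In each layer $k\ge2$, including the readout, the multiset contains the features of a pendant node and of a node of larger degree. Since AdaptMPNN outputs the neighborhood size, their preceding COMBINE inputs differ by an $\mathcal F_{k-1}$-measurable vector $\zeta$ with $\|\zeta\|\ge1$. Thus $\mu_+-\mu_-\ge|a\cdot M^{(k-1)}\zeta|$.

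In both cases, (2) gives $\mathbb E[(\mu_+-\mu_-)^{-s}\mid\mathcal F_{k-1}]\lesssim1$. A union bound over words and neurons shows that each layer is active with conditional probability $\lesssim\epsilon^s$. All layers are therefore active with probability $\lesssim\epsilon^{s(K+1)}$, which proves (11). ∎
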